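\documentclass[10pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\Cc}{\mathcal C}
\newcommand{\Dd}{\mathcal D}
\newcommand{\Ee}{\mathcal E}
\newcommand{\Ff}{\mathcal F}
\newcommand{\Hh}{\mathcal H}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\PR}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\ee}{\varepsilon}
\newcommand{\one}[1]{\mathbf 1_{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\relint}{rel\,int}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\supp}{Supp}
\DeclareMathOperator{\tr}{tr}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
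\newtheorem{corollary}{Corollary}

\title{Optimal e-value testing under infinitely many constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
For a hypothesis defined by finitely many proper moment constraints, the non-negative affine functions of the constraints form the optimal class of e-variables \citep{clerico24b}. We extend this theorem to arbitrary families of continuous constraints on a Polish space, under a sequential compactness condition that is automatic in the finite case. For bounded proper equality constraints the condition is also necessary. On compact spaces we obtain a dichotomy: either the affine e-variables and their point-wise limits form the optimal class, or some subsystem of the constraints has no optimal class at all. A similar dichotomy holds for inequality constraints. As applications, we determine the compact convex sets on which mean testing has an optimal class, and we show that the optimal e-variables for sub-Gaussian distributions on $\R^d$ are given by a L\'evy--Khintchine formula.
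\end{abstract}

\section{Introduction}
An e-variable for a hypothesis is a non-negative function whose expectation is at most one under each distribution in the hypothesis. In testing by betting, a statistician chooses an e-variable before each observation, multiplies the values obtained, and rejects when the product is large \citep{grunwald24,ramdaswang24}. A point-wise larger e-variable can only bring the rejection forward. One would therefore like to know the \emph{optimal e-class}, the smallest set of e-variables that contains a majoriser of every e-variable.

This notion was introduced by \citet{clerico24a} for the mean of a bounded random variable. \citet{clerico24b} then considered the hypothesis that a continuous map $\Phi$, from a closed subset of $\R^n$ to $\R^m$, has mean zero. The main theorem of that paper says that, under a properness assumption, the optimal e-class exists and is the \emph{dual e-class}, made of the non-negative functions $1-\lambda\cdot\Phi$. The paper closes by asking for minimal conditions under which the optimal e-class exists and can be described.

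The most general single-round results that we know of are due to \citet{larsson26}. They prove affine domination for finitely many measurable constraints, without properness or topological assumptions. For an arbitrary family of constraints they describe the e-variables as a weak closure. That description includes all the dominated e-variables, and does not by itself identify the maximal ones or show that there are any. They obtain explicit answers for two kinds of infinite families, one-sided sub-$\psi$ constraints on the real line and group symmetries. They also show that minimal complete classes exist under additional assumptions, but not in general. \citet{clerico26} treats a finite-dimensional statistic whose mean lies in an arbitrary convex set, in both the single-round and the conditional sequential setting.

Here we determine how far the theorem of \citet{clerico24b} extends when the constraints span an infinite-dimensional space. We enlarge the dual e-class by point-wise limits of sequences, which changes nothing in finite dimension, and prove the following.
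\begin{itemize}\setlength{\itemsep}{0pt}
\item Under a sequential compactness condition, which we call \emph{tameness}, the dual e-class is majorising and the optimal e-class exists. For proper equality constraints the two classes coincide. If these constraints are bounded, the dual e-class is optimal \emph{only} in the tame case (Theorem~\ref{thm:main}).
\item For proper equality constraints on a compact space, the only obstruction is an independent sequence in the sense of \citet{rosenthal74}. When it is present, no other class can take over in general, as some subspace of the constraints generates a hypothesis without an optimal e-class (Theorem~\ref{thm:compact}). The same obstruction governs strictly feasible inequality constraints on any Polish space (Theorem~\ref{thm:slack}).
\item Testing an interior value of the mean on a compact convex set admits an optimal e-class exactly when the space of continuous affine functions contains no copy of $\ell^1$ (Theorem~\ref{thm:mean}). The answer is positive for the ball of a Hilbert space and negative for $[0,1]^\N$.
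\item For two-sided sub-$\psi$ hypotheses on $\R^d$, a L\'evy--Khintchine formula gives a majorising e-class. In the sub-Gaussian case, among others, it gives exactly the optimal one (Theorem~\ref{thm:LK}).
\end{itemize}

Our main external tool is the theory of compact sets of Baire class one functions \citep{rosenthal77,bft78}. The dichotomies are modelled on the characterisations of Banach spaces not containing $\ell^1$ by \citet{rosenthal74} and \citet{odell75}, and the word ``tame'' is borrowed from a related notion in dynamics \citep{glasner12}. Other borrowed ideas are credited where they are used.

\subsection{Structure}
Section~\ref{sec:maj} recalls the notion of optimal e-class, and Section~\ref{sec:constraints} describes the hypotheses that we study. The main theorem is stated in Section~\ref{sec:dual} and proved in Section~\ref{sec:opt}. Section~\ref{sec:indep} introduces independent sequences, which we apply to compact domains in Section~\ref{sec:compact} and to inequality constraints in Section~\ref{sec:slack}. Section~\ref{sec:mean} contains the applications to mean estimation, and Section~\ref{sec:conclusion} discusses what remains open. Three proofs are deferred to Appendix~\ref{app:proofs}. Appendix~\ref{app:tech} states the classical results that we rely on.

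\subsection{Notation}
Throughout, $\X$ is a non-empty Polish space and $\PR_\X$ is the set of its Borel probability measures. We write $\ip{\sigma}{f}$ for the integral of $f$ against a possibly signed measure $\sigma$, $\delta_x$ for a Dirac mass, and $\one S$ for an indicator. The relation $f\succeq g$ means that $f(x)\geq g(x)$ for all $x$. The space $\R^\X$ carries the topology of point-wise convergence. Limits, closures and compactness of sets of functions refer to this topology, unless we say otherwise. The Baire class one, $B_1(\X)$, is the set of real functions that are limits of sequences of continuous functions. We let $\N=\{1,2,\dots\}$ and denote the Cantor space $\{0,1\}^\N$ by $\Z$.

\section{Majorising and optimal e-classes}\label{sec:maj}
We use the terminology of \citet{clerico24b}. A \emph{hypothesis} is a non-empty set $\Hh\subseteq\PR_\X$. An \emph{e-variable} for $\Hh$ is a Borel function $E:\X\to[0,+\infty)$ with $\ip PE\leq1$ for all $P\in\Hh$, and an \emph{e-class} is a set of e-variables.

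\begin{definition}[Maximality and optimality]
An e-variable $E$ is \emph{maximal} if the only e-variable $E'\succeq E$ is $E$ itself. An e-class is \emph{majorising} if every e-variable $E$ satisfies $E\preceq E'$ for some $E'$ in the class. It is \emph{optimal} if it is the smallest majorising e-class under inclusion.
\end{definition}

\begin{lemma}[\citealp{clerico24b}, Lemma 1]\label{lemma:basic}
A majorising e-class contains every maximal e-variable. The optimal e-class exists if, and only if, every e-variable has a maximal majoriser, and it is then the set of all maximal e-variables.
\end{lemma}

This is a statement about partial orders, so it holds on any sample space. When the optimal e-class exists, any bet outside it can be improved at some point at no cost elsewhere, and no bet inside it can.

\section{Infinitely constrained hypotheses}\label{sec:constraints}

\begin{definition}[Constraints]
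A \emph{constraint} is a family $\Phi$ of continuous real functions on $\X$, of any cardinality, together with a continuous \emph{weight} $w:\X\to[1,+\infty)$ such that each ratio $\phi/w$, $\phi\in\Phi$, is bounded below. It generates the hypothesis
$$\Hh_\Phi=\{P\in\PR_\X\;:\;\ip Pw<+\infty\,,\ \ip P\phi\leq0\ \text{ for all }\phi\in\Phi\}\,,$$
which we assume non-empty. The constraint is \emph{tight} if $\Phi=-\Phi$. It is \emph{proper} if, for every $x\in\X$, there is a finitely supported $P_x\in\Hh_\Phi$ with $P_x(\{x\})>0$.
\end{definition}

A tight constraint is a system of equalities. The weight only records the integrability required of $P$. We take $w=1$ when $\X$ is compact, and whenever no weight is mentioned. A proper constraint $(\Phi_1,\dots,\Phi_m)$ in the sense of \citet{clerico24b} corresponds to $\Phi=\{\pm\Phi_1,\dots,\pm\Phi_m\}$ and $w=1+\sum_i|\Phi_i|$. The two notions of properness agree in that case, by Lemmas 4 and 5 of that paper.

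For a proper constraint we fix the measures $P_x$ once and for all. Every e-variable then satisfies
\begin{equation}\label{eq:bound}
E(x)\leq 1/P_x(\{x\})\qquad\text{for all }x\in\X\,.
\end{equation}
Moreover, no non-empty set is null for all of $\Hh_\Phi$. Our non-existence results, which all concern proper constraints, therefore remain true if one allows infinite values and compares e-variables quasi-surely, as \citet{larsson26} do.

\section{Dual e-class}\label{sec:dual}
Let $\Cc_\Phi$ be the cone of finite linear combinations of elements of $\Phi$ with non-negative coefficients. Let $\hat\Cc_\Phi$ be the set of functions $h:\X\to\R$ that are limits of a sequence $(\phi_k)_{k\geq1}\subseteq\Cc_\Phi$ with $\phi_k\succeq-cw$, for some constant $c$ independent of $k$. This is a convex cone, and $\Cc_\Phi\subseteq\hat\Cc_\Phi\subseteq B_1(\X)$. By Fatou's lemma, $\ip Ph\leq0$ for all $h\in\hat\Cc_\Phi$ and $P\in\Hh_\Phi$. So the following two sets are e-classes.

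\begin{definition}[Affine and dual e-classes]
The \emph{affine} and the \emph{dual} e-class of a constraint are
$$\Ee^0_\Phi=\{1+\phi\;:\;\phi\in\Cc_\Phi\,,\ \phi\succeq-1\}\,,\qquad\Ee^\vee_\Phi=\{1+h\;:\;h\in\hat\Cc_\Phi\,,\ h\succeq-1\}\,.$$
\end{definition}

\begin{definition}[Tame constraints]
A constraint is \emph{tame} if every sequence in $\Dd_\Phi=\{h\in\hat\Cc_\Phi:h\succeq-w\}$ has a subsequence that converges to an element of $\Dd_\Phi$.
\end{definition}

When $w=1$, tameness says that the dual e-class is sequentially compact. For finitely many constraints this property appears as an auxiliary step in \citet[Corollary 2]{clerico24b}. Our main result shows that it is exactly what optimality requires.

\begin{theorem}\label{thm:main}
Let $\Phi$ be a constraint on a Polish space.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(i)] If $\Phi$ is tame, $\Ee_\Phi^\vee$ is majorising. The optimal e-class of $\Hh_\Phi$ exists, and consists of the maximal elements of the ordered set $(\Ee_\Phi^\vee,\preceq)$.
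\item[(ii)] If $\Phi$ is tame, tight and proper, $\Ee_\Phi^\vee$ is the optimal e-class.
\item[(iii)] If $\Phi$ is tight and proper and $w=1$, then $\Ee_\Phi^\vee$ is the optimal e-class if, and only if, $\Phi$ is tame.
\end{enumerate}
\end{theorem}

Part (ii) contains Theorem 1 of \citet{clerico24b}. Indeed, let $\Phi$ be finite, tight and proper. Then $\Cc_\Phi=\Span\Phi$ is finite-dimensional, hence closed, and $\Ee_\Phi^\vee=\Ee_\Phi^0$ is the dual e-class of that paper. Each $h\in\Dd_\Phi$ satisfies $0\leq P_x(\{x\})(h(x)+w(x))\leq\ip{P_x}{w}$. So $\Dd_\Phi$ is a closed bounded subset of a finite-dimensional space, and $\Phi$ is tame. Sections~\ref{sec:compact} and~\ref{sec:slack} give criteria for tameness in infinite dimension.

Continuity is no restriction for countably many constraints. Any countable family of Borel functions becomes continuous in a finer Polish topology with the same Borel sets \citep[Section 13.A]{kechris95}, and Theorem~\ref{thm:main} does not otherwise involve the topology of $\X$.

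We record the easy part of the theorem now. The argument is that of \citet[Lemma 9]{clerico24b}.

\begin{lemma}\label{lemma:exact}
Let $\Phi$ be tight and proper, and let $G$ be in the closure of $1+\Cc_\Phi$. If an e-variable $E$ satisfies $E\geq G$ on $\supp P_x$, then $E(x)=G(x)$. In particular, if $G$ is an e-variable, it is maximal.
\end{lemma}
\begin{proof}
The map $g\mapsto\ip{P_x}g$ is continuous on $\R^\X$ and equals $1$ on $1+\Cc_\Phi$, so $\ip{P_x}G=1$. Hence $0\leq P_x(\{x\})(E(x)-G(x))\leq\ip{P_x}{E-G}\leq0$.
\end{proof}

\section{Optimality of the dual e-class}\label{sec:opt}
For part (i) we separate against discrete measures only. The Krein--\v Smulian theorem provides the closedness needed for this, in a way that is familiar from arbitrage theory \citep{delbaen94}. For part (iii) we use that failure to be of Baire class one can be seen on a countable set.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
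(i) By tameness and Lemma~\ref{lemma:bft}, the closure of $\Dd_\Phi$ is compact and each of its points is the limit of a sequence in $\Dd_\Phi$. By tameness again, such a limit lies in $\Dd_\Phi$. So $\Dd_\Phi$ is compact.

Let $\ell^1_w$ be the Banach space of signed measures $\sigma$ concentrated on a countable set and with finite norm $\ip{|\sigma|}{w}$. Its dual $\ell^\infty_w$ is the space of all functions $f:\X\to\R$, measurable or not, with finite norm $\sup|f|/w$. Consider the convex cone
$$\mathcal N=\{f\in\ell_w^\infty\;:\;f\preceq h\text{ for some }h\in\hat\Cc_\Phi\}\,.$$
If $|f|\preceq w$ and $f\preceq h\in\hat\Cc_\Phi$, then $h\in\Dd_\Phi$. So the intersection of $\mathcal N$ with the unit ball is the projection on the first coordinate of the compact set
$$\{(f,h)\in\R^\X\times\Dd_\Phi\;:\;|f|\preceq w\,,\ f\preceq h\}\,.$$
It is therefore closed for point-wise convergence, and so for the finer weak$^*$ topology. By scaling, the same holds for all balls centred at $0$. Lemma~\ref{lemma:ks} shows that $\mathcal N$ is weak$^*$ closed.

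Fix an e-variable $E$ and $n\geq1$, and let $f_n=\min(E,n)-1\in\ell^\infty_w$. Suppose that $f_n\notin\mathcal N$. Then there is $\sigma\in\ell^1_w$ with $\ip\sigma{f_n}>0$ and $\ip\sigma f\leq0$ for all $f\in\mathcal N$. As $-\one{\{x\}}\in\mathcal N$ for every $x$, the measure $\sigma$ is positive. It is finite and non-zero, so we may assume that it is a probability. For $\phi\in\Phi$ and $k\geq1$ we have $\min(\phi,kw)\in\mathcal N$, and monotone convergence gives $\ip\sigma\phi\leq0$. Thus $\sigma\in\Hh_\Phi$ and $\ip\sigma E>1$, a contradiction.

Hence, for every $n$, there is $h_n\in\hat\Cc_\Phi$ with $h_n\succeq f_n\succeq-1\succeq-w$. A subsequence of $(h_n)_{n\geq1}$ converges to some $h\in\Dd_\Phi$, and $1+h\succeq E\succeq0$. So $\Ee_\Phi^\vee$ is majorising.

The set $\Ee_\Phi^\vee$ is closed in $1+\Dd_\Phi$, hence compact. When $G$ ranges over a chain in $\Ee_\Phi^\vee$, the closed sets $\{G'\in\Ee^\vee_\Phi:G'\succeq G\}$ have the finite intersection property, so the chain has an upper bound. By Zorn's lemma, every element of $\Ee_\Phi^\vee$ lies below a maximal element of $\Ee_\Phi^\vee$. A maximal element of a majorising e-class is a maximal e-variable, and Lemma~\ref{lemma:basic} concludes.

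(ii) This follows from (i) and Lemma~\ref{lemma:exact}.

(iii) One implication is (ii). For the other, assume that $\Ee_\Phi^\vee$ is optimal and let $K$ be its closure. By \eqref{eq:bound} and Tychonoff's theorem, $K$ is compact. It is contained in the closure of $1+\Cc_\Phi$.

Fix $G\in K$ and a countable $S_0\subseteq\X$. We claim that $G$ agrees on $S_0$ with an element of $\Ee_\Phi^\vee$. Let $S=\bigcup_{x\in S_0}\supp P_x$, a countable set. For $P\in\Hh_\Phi$ and a finite $S'\subseteq S$, the inequality $\sum_{x\in S'}P(\{x\})g(x)\leq1$ holds for all $g\in\Ee_\Phi^\vee$, and hence for $g=G$. So $G\one S$ is an e-variable. It has a majoriser in $\Ee^\vee_\Phi$, which equals $G$ on $S_0$ by Lemma~\ref{lemma:exact}. This proves the claim.

Suppose that $G\notin B_1(\X)$. By Lemma~\ref{lemma:baire}, there are a non-empty closed set $Y$ and $a<b$ such that $Y\cap\{G<a\}$ and $Y\cap\{G>b\}$ are dense in $Y$. Let $S_0$ be the union of countable dense subsets of these two sets. By the same lemma, no function that agrees with $G$ on $S_0$ is in $B_1(\X)$. This contradicts the claim, so $K\subseteq B_1(\X)$.

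By Lemma~\ref{lemma:bft}, $K$ is sequentially compact and each $G\in K$ is the limit of a sequence in $\Ee_\Phi^\vee$. Then $G$ is an e-variable by Fatou's lemma, it is maximal by Lemma~\ref{lemma:exact}, and it belongs to $\Ee_\Phi^\vee$ by Lemma~\ref{lemma:basic}. Therefore $1+\Dd_\Phi=\Ee_\Phi^\vee=K$, and $\Phi$ is tame.
\end{proof}

\section{Independent sequences}\label{sec:indep}
We now introduce the combinatorial obstruction to tameness. The notion goes back to \citet{rosenthal74}.

\begin{definition}[Independent sequences]
A sequence $(f_n)_{n\geq1}$ of real functions on $\X$ is \emph{independent} if there are $a<b$ and a map $\iota:\Z\to\X$ such that, for all $z\in\Z$ and $n\geq1$,
\begin{equation}\label{eq:code}
f_n(\iota(z))\leq a\ \text{ if }z_n=0\,,\qquad f_n(\iota(z))\geq b\ \text{ if }z_n=1\,.
\end{equation}
\end{definition}

The next two lemmas are proved in Appendix~\ref{app:proofs}. The first is a form of the known dichotomy of \citet{rosenthal77} and \citet{bft78}.

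\begin{lemma}\label{lemma:dich}
For a point-wise bounded family $\Ff$ of continuous functions on $\X$, the following are equivalent:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] $\Ff$ contains no independent sequence;
\item[(b)] every sequence in $\Ff$ has a subsequence that converges in $\R^\X$;
\item[(c)] the closure of $\conv\Ff$ is a compact subset of $B_1(\X)$.
\end{enumerate}
If they fail, there are $(f_n)_{n\geq1}\subseteq\Ff$, $a<b$, $M<+\infty$ and a continuous $\iota:\Z\to\X$ such that \eqref{eq:code} holds and $|f\circ\iota|\preceq M$ for all $f\in\Ff$.
\end{lemma}

The second adapts the theorem of \citet{christensen74} that a Borel measurable finitely additive measure on $\N$ is countably additive. The difference is that $f_n(\iota(z))$ may depend on all the coordinates of $z$.

\begin{lemma}\label{lemma:borel}
Let $f_n$ and $\iota$ be continuous and satisfy \eqref{eq:code}, with $|f_n\circ\iota|\preceq M$ for all $n$. Let $L$ be a bounded linear functional on $\ell^\infty$. If the function $z\mapsto L\big((f_n(\iota(z)))_{n\geq1}\big)$ is Borel on $\Z$, then there is $\lambda\in\ell^1$ such that $L(y)=\sum_n\lambda_ny_n$ for all $y\in\ell^\infty$. In particular, this function is continuous.
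\end{lemma}

To apply Lemma~\ref{lemma:borel}, we need to know the form of maximal e-variables when the constraint is not tame.

\begin{proposition}\label{prop:max}
Let $\Phi$ be any constraint and $E$ a maximal e-variable for $\Hh_\Phi$. Then $E$ is in the closure of $1+\Cc_\Phi$. If $\X$ is compact, $E$ is in the closure of $\Ee^0_\Phi$.
\end{proposition}
\begin{proof}
Let $\sigma$ be a signed measure with $\ip{|\sigma|}w<+\infty$, whose negative part $\sigma^-$ is finitely supported. We first show that
\begin{equation}\label{eq:signed}
\ip\sigma\phi\leq0\ \text{ for all }\phi\in\Phi\quad\Longrightarrow\quad\ip\sigma{E-1}\leq0\,.
\end{equation}
Fix $\ee>0$ and $x\in\X$. As $E+\ee\one{\{x\}}$ is not an e-variable, some $P\in\Hh_\Phi$ has $\ip PE+\ee P(\{x\})>1$. Then $P(\{x\})>0$, and $\rho_x=P/P(\{x\})$ satisfies $\rho_x\geq\delta_x$ and $\ip{\rho_x}{E-1}>-\ee$. Under the premise of \eqref{eq:signed}, $\sigma'=\sigma+\sum_x\sigma^-(\{x\})\rho_x$ is a positive measure that integrates $w$ and satisfies all the constraints. So it is a non-negative multiple of an element of $\Hh_\Phi$, and
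$$0\geq\ip{\sigma'}{E-1}\geq\ip\sigma{E-1}-\ee\,\sigma^-(\X)\,.$$
Letting $\ee\to0$ proves \eqref{eq:signed}. The continuous linear functionals on $\R^\X$ are the finitely supported signed measures. By \eqref{eq:signed}, none of them strictly separates $E-1$ from the cone $\Cc_\Phi$, which gives the first statement.

Now let $\X$ be compact, and suppose that $E$ is not in the closure of the convex set $\Ee_\Phi^0$. There is then a finitely supported $\sigma$ with $s=\sup_{g\in\Ee^0_\Phi}\ip\sigma g<\ip\sigma E$. In the Banach space $C(\X)\times\R$, the convex set $\{(g,\ip\sigma g):g\in1+\Cc_\Phi\}$ does not meet the open convex set $\{(u,r):\min u>0,\ r>s\}$. By the Hahn--Banach and Riesz theorems, there are a finite signed measure $\rho$ and a real $\tau$, not both zero, such that
$$\ip\rho g+\tau\ip\sigma g\leq\ip\rho u+\tau r$$
for all such $g$, $u$ and $r$. This forces $\rho\geq0$, $\tau\geq0$, and $\ip{\rho+\tau\sigma}g\leq\tau s$ on $1+\Cc_\Phi$. Taking $g=1$ excludes $\tau=0$, so we may set $\tau=1$. As $\Cc_\Phi$ is a cone, $\ip{\rho+\sigma}\phi\leq0$ for all $\phi\in\Phi$. Applying \eqref{eq:signed} to $\rho+\sigma$ gives $\ip\sigma E\leq\ip{\rho+\sigma}E\leq\ip{\rho+\sigma}1\leq s$, a contradiction.
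\end{proof}

Together with Lemma~\ref{lemma:exact}, this shows that one half of the theorem of \citet{clerico24b} needs no tameness. For every tight proper constraint, an e-variable is maximal if, and only if, it is in the closure of $1+\Span\Phi$. What can fail is the existence of maximal majorisers.

\section{Compact domains}\label{sec:compact}
On a compact space, the approximating functions in the definition of $\Ee_\Phi^\vee$ can be taken to be e-variables (see Appendix~\ref{app:proofs}).

\begin{lemma}\label{lemma:mazur}
If $\X$ is compact, $\Ee_\Phi^\vee$ is the set of limits in $\R^\X$ of sequences in $\Ee_\Phi^0$.
\end{lemma}

\begin{theorem}\label{thm:compact}
Let $\Phi$ be a tight proper constraint on a compact $\X$. The following are equivalent:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] $\Ee_\Phi^0$ contains no independent sequence;
\item[(b)] $\Ee_\Phi^\vee$ is the optimal e-class;
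\item[(c)] every e-variable is majorised by an e-variable of Baire class one;
\item[(d)] for every linear subspace $V\subseteq\Span\Phi$, the hypothesis $\Hh_V$ admits an optimal e-class.
\end{enumerate}
\end{theorem}
\begin{proof}
The family $\Ee_\Phi^0$ is convex, and point-wise bounded by \eqref{eq:bound}. Assume (a). By Lemmas~\ref{lemma:dich} and~\ref{lemma:bft}, the closure of $\Ee^0_\Phi$ is sequentially compact and consists of limits of sequences in $\Ee_\Phi^0$. By Lemma~\ref{lemma:mazur} it equals $\Ee_\Phi^\vee$. So $\Phi$ is tame, and (b) follows from Theorem~\ref{thm:main}. Clearly (b) implies (c). Any subspace $V\subseteq\Span\Phi$ is a tight proper constraint with $\Ee_V^0\subseteq\Ee_\Phi^0$. It thus inherits (a), so (a) also implies (d).

Now assume that (a) fails. We show that (c) and (d) fail. Take $f_n$, $a$, $b$, $M$ and $\iota$ from Lemma~\ref{lemma:dich}, applied to $\Ee_\Phi^0$. Let $V$ be the span of the functions $\phi_n=f_n-1$, so that $\Hh_V\supseteq\Hh_\Phi$. Let $S_0$ be the image under $\iota$ of the eventually constant sequences, and let $S=\bigcup_{x\in S_0}\supp P_x$. As $S$ is countable, some subsequence $(f_{n_k})_{k\geq1}$ converges on $S$. By Fatou's lemma, $E=\liminf_kf_{n_k}$ is an e-variable for $\Hh_V$, and so for $\Hh_\Phi$.

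Let $G\succeq E$ be any e-variable for $\Hh_\Phi$. For $x\in S_0$ we have $\ip{P_x}E=\lim_k\ip{P_x}{f_{n_k}}=1$, and hence $G(x)=E(x)$. By \eqref{eq:code},
\begin{equation}\label{eq:osc}
G(\iota(z))\leq a\ \text{ if $z$ is eventually $0$}\,,\qquad G(\iota(z))\geq b\ \text{ if $z$ is eventually $1$}\,.
\end{equation}
Both sets of sequences are dense in $\Z$. By Lemma~\ref{lemma:baire}, $G\circ\iota\notin B_1(\Z)$. So $G\notin B_1(\X)$, and (c) fails.

Finally, suppose that $G\succeq E$ is a maximal e-variable for $\Hh_V$. It is an e-variable for $\Hh_\Phi$, so \eqref{eq:osc} holds. By Proposition~\ref{prop:max}, $G$ is the limit of a net of finite sums $g=1+\sum_n\lambda_n\phi_n\in\Ee_V^0\subseteq\Ee_\Phi^0$. For such a $g$, let $z$ be the indicator of $\{n:\lambda_n>0\}$ and $z'$ that of its complement. As $0\preceq g\circ\iota\preceq M$,
$$(b-a)\sum_n|\lambda_n|\leq g(\iota(z))-g(\iota(z'))\leq M\,.$$
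The coefficient sequences thus form a bounded net in $(\ell^\infty)^*$. If $L$ is a weak$^*$ cluster point, then $G(\iota(z))=1+L\big((\phi_n(\iota(z)))_{n\geq1}\big)$ for all $z\in\Z$. Since $G$ is Borel, Lemma~\ref{lemma:borel}, applied to $(\phi_n)_{n\geq1}$, shows that $G\circ\iota$ is continuous. This contradicts \eqref{eq:osc}. So $E$ has no maximal majoriser for $\Hh_V$, and (d) fails.
\end{proof}

\citet[Proposition 2]{clerico24b} gives an example, credited there to M.~Larsson, of a hypothesis that charges every point and has no optimal e-class. We can now give one that meets all the assumptions of the main theorem of that paper, apart from the finiteness of the number of constraints.

\begin{corollary}
Let $\X\subseteq[0,1]$ be the Cantor set, identified with $\Z$. The hypothesis that every digit $z_n$ has mean $1/2$ is generated by a tight proper constraint and has no optimal e-class.
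\end{corollary}
\begin{proof}
Let $\Phi=\{\pm(2z_n-1):n\geq1\}$ and $P_z=(\delta_z+\delta_{1-z})/2$. The previous proof applies with $f_n(z)=2z_n$, $a=0$, $b=M=2$ and $\iota$ the identity. Here $V=\Span\Phi$.
\end{proof}

In general, the subspaces in (d) cannot be dispensed with. Let $\Phi$ consist of the odd continuous functions on $[-1,1]$, so that $\Hh_\Phi$ is the symmetry hypothesis \citep[cf.][Section 5]{larsson26}. Every e-variable $E$ satisfies $E(x)+E(-x)\leq2$, and is majorised by the maximal e-variable $1+(E(x)-E(-x))/2$. The optimal e-class thus exists. It consists of all $1+h$ with $h$ odd, Borel and $|h|\preceq1$, so (c) fails.

\section{Extension to slack constraints}\label{sec:slack}
We return to a general Polish space, and add infinitely many inequalities to the finite system of equalities considered by \citet{clerico24b}.

\begin{proposition}\label{prop:slack}
Let $\Phi':\X\to\R^m$ be continuous, with $0\in\relint\conv\Phi'(\X)$, and let $w=1+\|\Phi'\|_1$. The case $\Phi'=0$ is allowed. Let $\Ff$ be a non-empty, point-wise bounded family of continuous functions, with $f\succeq-cw$ for a common constant $c$. Set $\Phi=\{\pm\Phi'_1,\dots,\pm\Phi'_m\}\cup\Ff$. Assume that $\Ff$ contains no independent sequence, and that $\sup_{f\in\Ff}\ip{P^\star}f<0$ for some $P^\star\in\Hh_\Phi$.

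Then $\Phi$ is tame, and $\Ee_\Phi^\vee$ is the set of non-negative functions of the form $1+\lambda\cdot\Phi'+tg$, with $\lambda\in\R^m$, $t\geq0$ and $g$ in the closure of $\conv\Ff$.
\end{proposition}
\begin{proof}
Let $K$ be the closure of $\conv\Ff$, and let $\eta=-\sup_{f\in\Ff}\ip{P^\star}f>0$. By Lemmas~\ref{lemma:dich} and~\ref{lemma:bft}, $K$ is sequentially compact and consists of limits of sequences in $\conv\Ff$. Hence $K\subseteq\hat\Cc_\Phi$ and, by Fatou's lemma, $\ip{P^\star}g\leq-\eta$ for all $g\in K$. Let
$$\mathcal L=\{u+tg\;:\;u\in\Span\Phi'\,,\ t\geq0\,,\ g\in K\}\,,$$
where $\Span\Phi'$ is the span of the components of $\Phi'$. Then $\Cc_\Phi\subseteq\mathcal L\subseteq\hat\Cc_\Phi$. It suffices to show that every sequence $h_k=u_k+t_kg_k$ in $\mathcal L$ with a common lower bound $-c'w$ has a subsequence converging to an element of $\mathcal L$. This gives both $\hat\Cc_\Phi=\mathcal L$ and tameness.

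Integrating against $P^\star$ yields $\eta t_k\leq c'\ip{P^\star}w$. Passing to a subsequence, $t_k\to t\geq0$ and $g_k\to g\in K$. Then the functions $u_k\succeq-c'w-t_kg_k$ are bounded below at each point, uniformly in $k$. Fix $x\in\X$. For small $\ee>0$ we have $-\ee\Phi'(x)\in\conv\Phi'(\X)$. So $-\ee u_k(x)$ is a convex combination of values of $u_k$, with points and weights that do not depend on $k$. Hence $u_k(x)$ is also bounded above. A point-wise bounded sequence in the finite-dimensional space $\Span\Phi'$ has a subsequence converging in that space, which completes the proof.
\end{proof}

Given a family $\Ff$, call \emph{strictly feasible $\Ff$-hypothesis} any set of the form
$$\{P\in\PR_\X\;:\;\ip Pf\leq c(f)\ \text{ for all }f\in\Ff'\}\,,$$
where $\varnothing\neq\Ff'\subseteq\Ff$, the function $c:\Ff'\to\R$ is bounded, and $\sup_{f\in\Ff'}\big(\ip{P^\star}f-c(f)\big)<0$ for some $P^\star\in\PR_\X$.

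\begin{theorem}\label{thm:slack}
Let $\Ff$ be a point-wise bounded family of non-negative continuous functions on a Polish space. Every strictly feasible $\Ff$-hypothesis admits an optimal e-class if, and only if, $\Ff$ contains no independent sequence.
\end{theorem}
\begin{proof}
If $\Ff$ has property (b) of Lemma~\ref{lemma:dich}, so does $\{f-c(f):f\in\Ff'\}$. The ``if'' part then follows from Proposition~\ref{prop:slack}, with $\Phi'=0$, and Theorem~\ref{thm:main}.

If $\Ff$ contains an independent sequence, take $f_n$, $a$, $b$ and $\iota$ from Lemma~\ref{lemma:dich}, and note that $a\geq0$. Set $c=(a+b)/2$, $\eta=(b-a)/2$, $\phi_n=f_n-c$ and $x_0=\iota(0,0,\dots)$. As $\phi_n(x_0)\leq-\eta$ for all $n$, the constraint $\Phi=\{\phi_n:n\geq1\}$ generates a strictly feasible $\Ff$-hypothesis. It is also proper, since for each $x$ we have $(1-t)\delta_{x_0}+t\delta_x\in\Hh_\Phi$ for small $t>0$.

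By Fatou's lemma, $E=\liminf_nf_n/c$ is an e-variable. Suppose that it has a maximal majoriser $G$. By Proposition~\ref{prop:max}, $G$ is the limit of a net of finite sums $g=1+\sum_n\lambda_n\phi_n$ with $\lambda_n\geq0$. These satisfy $g(x_0)\leq1-\eta\sum_n\lambda_n$. So $G(x_0)\leq1$ and, as $G(x_0)\geq0$, eventually $\sum_n\lambda_n\leq2/\eta$. A weak$^*$ cluster point $L\in(\ell^\infty)^*$ of the coefficients gives $G(\iota(z))=1+L\big((\phi_n(\iota(z)))_{n\geq1}\big)$. By Lemma~\ref{lemma:borel}, $G\circ\iota$ is continuous. But $G\circ\iota\geq b/c$ on the dense set of sequences that are eventually $1$. Hence $G(x_0)\geq b/c>1$, a contradiction.
\end{proof}

For instance, the $1$-Lipschitz functions with values in $[0,1]$ have property (b) of Lemma~\ref{lemma:dich}, by the Arzel\`a--Ascoli theorem. So every closed ball of positive radius for the associated metric on $\PR_\X$ has an optimal e-class. For uniformly bounded $\Ff$, the absence of independent sequences is the condition that characterises universal Glivenko--Cantelli classes \citep{vanhandel13}.

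\section{Algorithmic mean estimation}\label{sec:mean}
A confidence sequence for a mean is obtained by betting against each candidate value $\mu$ and keeping the values not yet rejected \citep[Section 10]{clerico24b}. We identify the e-variables to use in two problems with infinitely many constraints.

\subsection{Bounded random variables in infinite dimension}
Let $\X$ be a metrisable compact convex subset of a Hausdorff locally convex space. Let $A(\X)$ be the Banach space of continuous affine functions on $\X$, with the uniform norm. Fix $\mu\in\X$ such that, for every $x\in\X$, there is $t>0$ with $\mu-t(x-\mu)\in\X$. In finite dimension this says that $\mu\in\relint\X$. The constraint $\Phi=\{\phi\in A(\X):\phi(\mu)=0\}$ is tight, and it is proper, with each $P_x$ supported on at most two points. It generates the hypothesis $\Hh_\mu$ that the mean is $\mu$. In this setting the subspaces of Theorem~\ref{thm:compact}(d) are not needed.

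\begin{theorem}\label{thm:mean}
$\Hh_\mu$ admits an optimal e-class if, and only if, $A(\X)$ has no subspace isomorphic to $\ell^1$. In that case the optimal e-class is $\Ee_\Phi^\vee$.
\end{theorem}
\begin{proof}
A bounded linear functional on $A(\X)$ is represented by a signed measure. Taking the barycentres of its positive and negative parts, we see that it is a linear combination of two evaluations. Hence point-wise bounded subsets of $A(\X)$, such as $\Ee_\Phi^0$, are norm bounded, and a sequence is weakly Cauchy exactly when it converges point-wise. Also, if $(u_n)_{n\geq1}$ is bounded in $A(\X)$, there is $\ee>0$ such that $1+\ee(u_n-u_n(\mu))\in\Ee_\Phi^0$ for all $n$. By Lemmas~\ref{lemma:dich} and~\ref{lemma:ros}, $A(\X)$ therefore contains $\ell^1$ if, and only if, $\Ee_\Phi^0$ contains an independent sequence. If it does not, Theorem~\ref{thm:compact} applies.

If it does, take $f_n\in\Ee^0_\Phi$, $a$, $b$ and $\iota$ from Lemma~\ref{lemma:dich}, and let $\phi_n=f_n-1$. Suppose that the e-variable $\liminf_nf_n$ has a maximal majoriser $1+h$. By Proposition~\ref{prop:max}, $h$ is affine and $h(\mu)=0$. Replacing $x$ by $\mu-t(x-\mu)$ multiplies $h(x)$ and each $\phi_n(x)$ by $-t$. Using $h\succeq\liminf_n\phi_n$ at both points, we get
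\begin{equation}\label{eq:sandwich}
\liminf_n\phi_n\preceq h\preceq\limsup_n\phi_n\,.
\end{equation}
For the same reason, the convex cone $\{r\,((\phi_n(x))_{n\geq1},h(x)):r\geq0,\ x\in\X\}$ is a linear subspace of $\ell^\infty\times\R$. By \eqref{eq:sandwich}, it is the graph of a linear functional dominated by the seminorm $y\mapsto\limsup_n|y_n|$. The Hahn--Banach theorem extends it to a functional $L$ on $\ell^\infty$ dominated by the same seminorm. As $h$ is Borel, Lemma~\ref{lemma:borel} shows that $L$ is given by a summable sequence. Since $L$ vanishes on finitely supported sequences, $L=0$ and $h=0$. Evaluating \eqref{eq:sandwich} at $\iota(1,1,\dots)$ and $\iota(0,0,\dots)$ now gives $b\leq1\leq a$, a contradiction.
\end{proof}

Let $\X$ be the unit ball of the dual of a separable Banach space $W$, with the weak$^*$ topology, and let $\|\mu\|<1$. Then $A(\X)\cong\R\oplus W$, so the optimal e-class exists exactly when $W$ does not contain $\ell^1$. For a Hilbert space it consists of the non-negative functions $1+\lambda\cdot(x-\mu)$, with $\lambda\in W$. For $W=c_0$ and $\mu=0$ it consists of the functions $1+\sum_n\lambda_nx_n$ with $\sup_n|\lambda_n|\leq1$. Only those with $\lambda\in c_0$ are in $\Ee_\Phi^0$, so the limits in the definition of $\Ee_\Phi^\vee$ are needed.

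On $[0,1]^\N$ with $\mu=(1/2,1/2,\dots)$, the functions $2x_n$ form an independent sequence in $\Ee_\Phi^0$. There is thus no optimal e-class, although there is one on $[0,1]^d$ for every finite $d$.

\subsection{Sub-Gaussian and sub-\texorpdfstring{$\psi$}{psi} random vectors}
Let $\X=\R^d$, with Euclidean norm $|\cdot|$. After a translation, the candidate mean is $0$. Let $\psi:\R^d\to[0,+\infty]$ be lower semi-continuous and vanish exactly at the origin. Assume that, for a positive definite matrix $\Sigma$,
$$\psi(\theta)=\tfrac12\,\theta\cdot\Sigma\theta+o(|\theta|^2)\ \text{ as }\theta\to0\,,\qquad\psi(\theta)/|\theta|\to+\infty\ \text{ as }|\theta|\to\infty\,.$$
We consider
$$\Hh^\psi=\big\{P\in\PR_{\R^d}\;:\;\ip P{e^{\theta\cdot X}}\leq e^{\psi(\theta)}\ \text{ for all }\theta\in\R^d\big\}\,.$$
As $\psi$ may be infinite, this covers two-sided sub-exponential and sub-gamma conditions, besides the sub-Gaussian one. Let $\Theta=\{\theta\neq0:\psi(\theta)<+\infty\}$. A \emph{triplet} $(\lambda,\Gamma,\nu)$ consists of a vector $\lambda\in\R^d$, a positive semi-definite matrix $\Gamma$, and a Borel measure $\nu$ on $\Theta$ with $\int(e^\psi-1)\,d\nu<+\infty$. For a triplet, define
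\begin{equation}\label{eq:LK}
E_{\lambda,\Gamma,\nu}(x)=1+\lambda\cdot x+x\cdot\Gamma x-\tr(\Gamma\Sigma)+\int_\Theta\big(e^{\theta\cdot x}-\theta\cdot x-e^{\psi(\theta)}\big)\,\nu(d\theta)\,.
\end{equation}
Up to an additive constant, this is the L\'evy--Khintchine formula for the cumulant generating function of an infinitely divisible law.

\begin{theorem}\label{thm:LK}
$\Hh^\psi$ admits an optimal e-class, and the non-negative functions of the form \eqref{eq:LK} form a majorising e-class. If $\psi$ is the cumulant generating function of a law with support $\R^d$, and in particular if $\psi(\theta)=\frac12\theta\cdot\Sigma\theta$, they form exactly the optimal e-class.
\end{theorem}
\begin{proof}
For $\theta\in\Theta$ and $u$ in the unit sphere $\mathbb S$, define the non-negative functions
$$g_\theta(x)=\frac{e^{\theta\cdot x}-1-\theta\cdot x}{e^{\psi(\theta)}-1}\,,\qquad q_u(x)=\frac{(u\cdot x)^2}{u\cdot\Sigma u}\,.$$
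Each $P\in\Hh^\psi$ has exponential moments near the origin. By Jensen's inequality, $\theta\cdot\ip PX\leq\psi(\theta)=O(|\theta|^2)$ as $\theta\to0$, so $P$ is centred. Hence $\Hh^\psi$ is the set of centred laws with $\ip P{g_\theta}\leq1$ for all $\theta\in\Theta$. We apply Proposition~\ref{prop:slack} with $\Phi'(x)=x$, $\Ff=\{g_\theta-1:\theta\in\Theta\}$ and $P^\star=\delta_0$, noting that $g_\theta(0)=0$.

To check its assumptions, let $T$ be the closure of $\{(\theta,\theta/|\theta|,\psi(\theta)):\theta\in\Theta\}$ in the compact metrisable space $(\R^d\cup\{\infty\})\times\mathbb S\times[0,+\infty]$. We write $\tau=(\theta,u,s)$ for its points. Let $T_0$ be the part of $T$ where $\theta=0$, and $T_1$ the part where $\theta\notin\{0,\infty\}$ and $s<+\infty$. On $T_1$, lower semi-continuity gives $0<\psi(\theta)\leq s$, so $\theta\in\Theta$. Set
$$\gamma_\tau(x)=\begin{cases}q_u(x)&\text{if }\tau\in T_0\,,\\(e^{\theta\cdot x}-1-\theta\cdot x)/(e^s-1)&\text{if }\tau\in T_1\,,\\0&\text{otherwise.}\end{cases}$$
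If $(\theta_k,\theta_k/|\theta_k|,\psi(\theta_k))\to\tau$, then $g_{\theta_k}\to\gamma_\tau$. This follows from a second-order expansion when $\theta=0$, from the superlinear growth of $\psi$ when $\theta=\infty$, and is clear otherwise. As such points are dense in $T$, the map $\tau\mapsto\gamma_\tau(x)$ is continuous on $T$ for each $x$. In particular, $\Ff$ is point-wise bounded and each of its sequences has a convergent subsequence. By Proposition~\ref{prop:slack} and Theorem~\ref{thm:main}, the optimal e-class exists and the dual e-class is majorising.

The probability measures on $T$ form a weakly compact set. So every element of the closure of $\conv\Ff$ is an average of the functions $\gamma_\tau-1$, and every dual e-variable can be written as
$$E(x)=1+\lambda\cdot x+\int_T(\gamma_\tau(x)-1)\,\pi(d\tau)$$
for a finite positive measure $\pi$. On $T_0$, the integrand is $x\cdot\Gamma_ux-\tr(\Gamma_u\Sigma)$, with $\Gamma_u=uu^\top/(u\cdot\Sigma u)$. On $T_1$, it is at most $(e^{\theta\cdot x}-\theta\cdot x-e^{\psi(\theta)})/(e^s-1)$. Elsewhere it is negative. Let $\Gamma=\int_{T_0}\Gamma_u\,d\pi$, and let $\nu$ be the image under $\tau\mapsto\theta$ of the measure $(e^s-1)^{-1}\pi$ on $T_1$. Then $\int(e^\psi-1)\,d\nu\leq\pi(T)$ and $E\preceq E_{\lambda,\Gamma,\nu}$. Thus every e-variable is majorised by a function of the form \eqref{eq:LK}.

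Conversely, fix any triplet. The integrand in \eqref{eq:LK} equals $(e^{\psi(\theta)}-1)(g_\theta(x)-1)$. So $E_{\lambda,\Gamma,\nu}$ is finite and convex, hence continuous. Let $P\in\Hh^\psi$. As $q_u=\lim_{t\downarrow0}g_{tu}$, Fatou's lemma gives $\ip P{q_u}\leq1$ for all $u$, and so $\ip P{X\cdot\Gamma X}\leq\tr(\Gamma\Sigma)$. Tonelli's theorem then yields $\ip P{E_{\lambda,\Gamma,\nu}}\leq1$. This proves the first statement.

Finally, let $\psi$ be the cumulant generating function of a law $Q$ with full support. Then $Q\in\Hh^\psi$ has covariance $\Sigma$, and $\ip Q{g_\theta}=1$ for all $\theta\in\Theta$. Every function \eqref{eq:LK} thus has expectation $1$ under $Q$. If one of them majorises another, they agree $Q$-almost surely, and by continuity everywhere. So all the elements of this majorising e-class are maximal, and it is optimal by Lemma~\ref{lemma:basic}.
\end{proof}

For one-sided conditions on the real line, \citet[Section 4]{larsson26} show that mixtures of the functions $e^{\theta x-\psi(\theta)}$ suffice. This is no longer so for two-sided conditions. With $d=1$ and $\psi(\theta)=\theta^2/2$, the e-variable $x^2$ is maximal by Theorem~\ref{thm:LK}, and it vanishes at $0$, whereas every such mixture is positive. Individual admissible sub-Gaussian e-variables have recently been constructed by \citet{ramdas26}. Formula \eqref{eq:LK} lists all of them, in every dimension.

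\section{Conclusion}\label{sec:conclusion}
The finiteness of the number of constraints in the theorem of \citet{clerico24b} can be replaced by tameness, and for bounded proper equality constraints no weaker condition will do. On compact spaces, and for strictly feasible inequalities, this comes down to excluding independent sequences.

Some questions remain. For a tight proper constraint with an unbounded weight, we have shown that tameness is sufficient. Theorem~\ref{thm:main}(iii) makes it equivalent to the optimality of the dual e-class of the bounded constraint $\{\phi/w:\phi\in\Phi\}$, but we do not claim that it is necessary for $\Phi$ itself. The symmetry hypothesis shows that a constraint that is not tame can still have an optimal e-class, different from the dual one. Outside the setting of Theorem~\ref{thm:mean}, we do not know a criterion for this to happen. Finally, our results concern single-round e-variables under the point-wise order. We have not treated hypotheses with non-trivial negligible sets, which \citet{larsson26} allow, or the e-processes studied by \citet{clerico26}.

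\begin{thebibliography}{99}\setlength{\itemsep}{0pt}
\bibitem[Bourgain et~al.(1978)]{bft78} J.~Bourgain, D.~H.~Fremlin, and M.~Talagrand. Pointwise compact sets of Baire-measurable functions. \emph{Amer. J. Math.}, 100:845--886, 1978.
\bibitem[Christensen(1974)]{christensen74} J.~P.~R.~Christensen. \emph{Topology and Borel Structure}. North-Holland, 1974.
\bibitem[Clerico(2024a)]{clerico24a} E.~Clerico. On the optimality of coin-betting for mean estimation. arXiv:2412.02640, 2024a.
\bibitem[Clerico(2024b)]{clerico24b} E.~Clerico. Optimal e-value testing for properly constrained hypotheses. arXiv:2412.21125, 2024b.
\bibitem[Clerico(2026)]{clerico26} E.~Clerico. Sequential testing of conditionally constrained hypotheses. arXiv:2606.06769, 2026.
\bibitem[Delbaen and Schachermayer(1994)]{delbaen94} F.~Delbaen and W.~Schachermayer. A general version of the fundamental theorem of asset pricing. \emph{Math. Ann.}, 300:463--520, 1994.
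\bibitem[Dunford and Schwartz(1958)]{dunford58} N.~Dunford and J.~T.~Schwartz. \emph{Linear Operators, Part I}. Interscience, 1958.
\bibitem[Glasner and Megrelishvili(2012)]{glasner12} E.~Glasner and M.~Megrelishvili. Representations of dynamical systems on Banach spaces not containing $l_1$. \emph{Trans. Amer. Math. Soc.}, 364:6395--6424, 2012.
\bibitem[Gr\"unwald et~al.(2024)]{grunwald24} P.~Gr\"unwald, R.~de~Heide, and W.~Koolen. Safe testing. \emph{J. R. Stat. Soc. B}, 86:1091--1128, 2024.
\bibitem[Kechris(1995)]{kechris95} A.~S.~Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem[Larsson et~al.(2026)]{larsson26} M.~Larsson, A.~Ramdas, and J.~Ruf. Testing hypotheses generated by constraints. arXiv:2504.02974, version of February 2026.
\bibitem[Odell and Rosenthal(1975)]{odell75} E.~Odell and H.~P.~Rosenthal. A double-dual characterization of separable Banach spaces containing $l^1$. \emph{Israel J. Math.}, 20:375--384, 1975.
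\bibitem[Ramdas and Martinez-Taboada(2026)]{ramdas26} A.~Ramdas and D.~Martinez-Taboada. Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058, 2026.
\bibitem[Ramdas and Wang(2024)]{ramdaswang24} A.~Ramdas and R.~Wang. Hypothesis testing with e-values. arXiv:2410.23614, 2024.
\bibitem[Rosenthal(1974)]{rosenthal74} H.~P.~Rosenthal. A characterization of Banach spaces containing $l^1$. \emph{Proc. Natl. Acad. Sci. USA}, 71:2411--2413, 1974.
\bibitem[Rosenthal(1977)]{rosenthal77} H.~P.~Rosenthal. Point-wise compact subsets of the first Baire class. \emph{Amer. J. Math.}, 99:362--378, 1977.
\bibitem[Talagrand(1980)]{talagrand80} M.~Talagrand. Compacts de fonctions mesurables et filtres non mesurables. \emph{Studia Math.}, 67:13--43, 1980.
\bibitem[van Handel(2013)]{vanhandel13} R.~van Handel. The universal Glivenko--Cantelli property. \emph{Probab. Theory Related Fields}, 155:911--934, 2013.
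\end{thebibliography}

\appendix
\section{Omitted proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lemma:dich}]
Lemma~\ref{lemma:bft} shows that (c) implies (b). An independent sequence has no convergent subsequence, as one sees by letting $z$ alternate along the subsequence. So (b) implies (a).

The closed sets $\X_k=\{x:|f(x)|\leq k\text{ for all }f\in\Ff\}$, $k\geq1$, cover $\X$. Assume (b). By Lemma~\ref{lemma:bft}, applied on $\X_k$, every sequence in $\conv\Ff$ has a subsequence that converges on $\X_k$. A diagonal argument gives a subsequence that converges on $\X$. Its limit is in $B_1(\X)$, and (c) follows from Lemma~\ref{lemma:bft}.

It remains to prove the last statement when (b) fails, which also shows that (a) implies (b). The closure of $\Ff$ is compact, so by Lemma~\ref{lemma:bft} it contains some $g\notin B_1(\X)$. By Lemma~\ref{lemma:baire}, there are a non-empty closed $Y$ and $a<b$ such that $Y\cap\{g<a\}$ and $Y\cap\{g>b\}$ are dense in $Y$. By Baire's category theorem, some $Y\cap\X_M$ has non-empty interior in $Y$. Replacing $Y$ by the closure of this interior preserves the density property, and ensures that $Y\subseteq\X_M$.

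Fix a complete metric on $Y$. We construct non-empty open subsets $U_s$ of $Y$, indexed by finite binary words, starting with $U_\varnothing=Y$. Suppose that they are defined for words of length $n-1$. For each such $s$, choose $x_{s0},x_{s1}\in U_s$ with $g(x_{s0})<a$ and $g(x_{s1})>b$. As $g$ is in the closure of $\Ff$, some $f_n\in\Ff$ satisfies the same finitely many inequalities. Choose open neighbourhoods $U_{s0}$ of $x_{s0}$ and $U_{s1}$ of $x_{s1}$, of diameter at most $2^{-n}$ and with closures in $U_s$, such that $f_n<a$ on $U_{s0}$ and $f_n>b$ on $U_{s1}$. Let $\iota(z)$ be the unique point of $\bigcap_nU_{z_1\dots z_n}$. Then $\iota$ is continuous, takes values in $\X_M$, and satisfies \eqref{eq:code}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:borel}]
Let $\lambda_n$ be the value of $L$ at the $n$-th unit vector. Then $\lambda\in\ell^1$, and $\sum_n\lambda_nf_n\circ\iota$ is continuous, by uniform convergence. After subtracting this part, we may assume that $L$ is integration against a bounded finitely additive signed measure $m$ on $\N$ that vanishes on finite sets. Its variation $|m|$ vanishes on finite sets too. We must show that $v=|m|(\N)$ is zero. Write $H(z)=\int f_n(\iota(z))\,m(dn)$, which is Borel, and fix $\ee>0$.

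Some interval of length $\ee$ has a non-meagre preimage under $H$. This preimage is Borel, so it is comeagre in the cylinder $[s]$ determined by some word $s$, of length $n_0$ say. It therefore contains $\bigcap_jO_j$, for a decreasing sequence of dense open subsets $O_j$ of $[s]$.

We now use the standard description of comeagre sets by blocks \citep[cf.][]{talagrand80}. There are $n_0<n_1<\cdots$ and words $t_j$, indexed by $I_j=\{n_{j-1}+1,\dots,n_j\}$, such that each $z\in[s]$ that agrees with $t_j$ on $I_j$ lies in $O_j$. To build $t_j$, go through the finitely many words $r$ of length $n_{j-1}$ that extend $s$. At each step, lengthen the current $t_j$ so that $[rt_j]\subseteq O_j$. Since the sets $O_j$ decrease, any $z\in[s]$ that agrees with infinitely many $t_j$ lies in $\bigcap_jO_j$.

Split the indices $j$ into finitely many infinite sets, more than $v/\ee$ in number. For one of them, $J$, the set $I=\{1,\dots,n_0\}\cup\bigcup_{j\in J}I_j$ has $|m|(I)<\ee$. Choose $A\subseteq\N$ with $m(A)-m(\N\setminus A)>v-\ee$. Let $z,z'\in[s]$ both agree with $t_j$ for all $j\in J$. Outside $I$, let $z$ be the indicator of $A$ and $z'$ that of $\N\setminus A$. Then $|H(z)-H(z')|\leq\ee$.

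Let $d_n=\pm\big(f_n(\iota(z))-f_n(\iota(z'))\big)$, with the plus sign exactly when $n\in A$. Then $|d_n|\leq2M$ for all $n$, and $d_n\geq b-a$ for $n\notin I$. Define $m'(B)=m(B\cap A)-m(B\setminus A)$. The measure $|m|-m'$ is positive, with total mass less than $\ee$. Hence
$$\ee\geq H(z)-H(z')=\int d_n\,m'(dn)\geq\int d_n\,|m|(dn)-2M\ee\geq(b-a)(v-\ee)-4M\ee\,.$$
Letting $\ee\to0$ gives $v=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:mazur}]
Limits of sequences in $\Ee_\Phi^0$ are in $\Ee_\Phi^\vee$ by definition. Conversely, let $E\in\Ee_\Phi^\vee$ be the limit of functions $g_k\in1+\Cc_\Phi$ with a common lower bound. The negative parts $g_k^-$ are uniformly bounded and tend to $0$ point-wise, hence weakly in $C(\X)$. By Mazur's lemma, for each $k$ some convex combination of $(g_j^-)_{j\geq k}$ has uniform norm at most $1/k$. The same combination $\tilde g_k$ of $(g_j)_{j\geq k}$ satisfies $\tilde g_k\succeq-1/k$, and $\tilde g_k\to E$. The functions $1+\frac k{k+1}(\tilde g_k-1)$ are then in $\Ee_\Phi^0$ and converge to $E$.
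\end{proof}

\section{Technical results}\label{app:tech}

\begin{lemma}[Baire]\label{lemma:baire}
A function $f:\X\to\R$ is not in $B_1(\X)$ if, and only if, there are a non-empty closed $Y\subseteq\X$ and $a<b$ such that $Y\cap\{f<a\}$ and $Y\cap\{f>b\}$ are both dense in $Y$.
\end{lemma}
\begin{proof}
Baire's theorem \citep[Section 24.B]{kechris95} says that $f\in B_1(\X)$ exactly when its restriction to every non-empty closed set has a point of continuity. This gives the ``if'' part. Suppose that $f$ has no point of continuity when restricted to a non-empty closed $Y_0$. Then $Y_0$ is covered by the closed sets $\overline{Y_0\cap\{f<a\}}\cap\overline{Y_0\cap\{f>b\}}$, with $a<b$ rational. One of them has non-empty interior in $Y_0$, and we take for $Y$ the closure of this interior.
\end{proof}

\begin{lemma}[\citealp{rosenthal77}; \citealp{bft78}, Sections 3 and 5]\label{lemma:bft}
Let $\X$ be Polish and $\Ff\subseteq B_1(\X)$. The closure $K$ of $\Ff$ in $\R^\X$ is a compact subset of $B_1(\X)$ if, and only if, every sequence in $\Ff$ has a subsequence converging to an element of $B_1(\X)$. In that case $K$ is sequentially compact, and every element of $K$ is the limit of a sequence in $\Ff$. If moreover $\Ff$ is uniformly bounded, the closure of $\conv\Ff$ is also a compact subset of $B_1(\X)$.
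\end{lemma}

\begin{lemma}[Krein--\v Smulian; \citealp{dunford58}, Theorem V.5.7]\label{lemma:ks}
A convex subset of the dual of a Banach space is weak$^*$ closed if its intersection with every closed ball centred at the origin is weak$^*$ closed.
\end{lemma}

\begin{lemma}[\citealp{rosenthal74}]\label{lemma:ros}
A real Banach space has no subspace isomorphic to $\ell^1$ if, and only if, each of its bounded sequences has a weakly Cauchy subsequence.
\end{lemma}

\end{document}
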